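\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=0.9in]{geometry}
\biboptions{numbers,sort&compress}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{asm}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\overline{\sigma}}

\begin{document}
\begin{frontmatter}
\title{A short convergence proof for the stochastic column-block gradient descent method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jiang, Bao, Xing and Li stated a sublinear and a linear convergence bound for their stochastic column-block gradient descent method. We obtain both rates from one linear recursion, which comes from expanding one square. Their theorem is false as printed, because of an extra factor $2$. We prove the corrected theorem under the same assumptions, and we improve the number of blocks $\binom nq$ in both bounds to $n/q$. The linear rate and the threshold for the relaxation parameter are sharp. When there are at least four blocks, we also determine the parameters for which the printed theorem is true, and our proof covers all of them.
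\end{abstract}
\begin{keyword}
Nonlinear equations, Gradient descent method, Block coordinate descent, Convergence rate.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

Let $f:\R^n\to\R^m$ be continuously differentiable, and suppose that the system
\begin{equation}\label{eq:system}
f(x)=0
\end{equation}
has a solution $x_*$. The solutions are then the minimizers of
\begin{equation}\label{eq:g}
g(x)=\tfrac12\|f(x)\|_2^2,
\end{equation}
and $g(x_*)=0$. Hao \cite{Hao} applied gradient descent to $g$, taking the step size from the linearized residual. Bao et al.\ \cite{Bao25} studied stochastic block methods for \eqref{eq:system}. Jiang, Bao, Xing and Li \cite{Jiang} combined these ideas in the stochastic column-block gradient descent (SCBGD) method, which was later given a Bregman version \cite{Bao26}. Their main result, \cite[Theorem 2.1]{Jiang}, asserts an $O(1/k)$ rate for convex $g$ and a linear rate for strongly convex $g$. Everything said about it here refers to the arXiv version.

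The argument in \cite{Jiang} has the same steps as Wright's simplification \cite[Theorem 1]{Wright} of Nesterov's analysis of randomized coordinate descent \cite{Nes12}, which is the simplest earlier proof of such bounds that we know. After estimating the expected decrease, it applies Jensen's inequality, derives a quadratic recursion, and solves that recursion by passing to reciprocals. A separate minimization is then needed for the linear rate.

We replace all of these steps by the inequality $\|\nabla g(x)-\lambda(x-x_*)\|_2^2\ge0$. It gives a linear recursion, and the two rates correspond to two values of $\lambda$. No lemma of \cite{Jiang} is used. The printed theorem has counterexamples, so it cannot be proved in full. We prove a strengthening of its corrected form and deduce the printed bounds in the range described in Corollary \ref{cor:printed}.

The ingredients have precedents. The one-step estimate is the usual block descent inequality \cite{Nes12,Beck}, and the factor $q/n$ is standard for uniformly sampled subsets \cite{RT}. Recursions with a free parameter, and the choice $2/(k+2)$, are familiar from composite gradient and Frank--Wolfe methods \cite{Nes13,Jaggi}. The closest argument is that of Diakonikolas and Orecchia \cite[Section 3]{DO}, for a fixed partition and fixed step sizes. They also complete a square, use the same weights, and cancel the error term by strong convexity. They do so within a duality gap construction, with an auxiliary sequence of lower bounds and a separate estimate of the initial gap. Neither is needed here.

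Throughout, $\nabla f(x)$ is the Jacobian matrix, so that $\nabla g=\nabla f^Tf$. The matrix $A_{:,\xi}$ consists of the columns of $A$ indexed by $\xi$, and $I$ is the identity. For a block size $1\le q\le n$ we write $\tau=\binom nq$ and $N=\binom{n-1}{q-1}=\tau q/n$.

Section \ref{sec2} contains the proof and the comparison with the printed theorem. Section \ref{sec3} gives the examples that show sharpness, and Section \ref{sec4} concludes.

\section{Stochastic column-block gradient descent method}\label{sec2}

Algorithm \ref{alg} is the method of \cite{Jiang}. Its direction $p_k$ agrees with $\nabla g(x_k)$ on the block $\xi_k$ and is zero elsewhere. We assume $f(x_0)\ne0$, since otherwise the iteration is stationary and all the bounds are trivial.

\begin{algorithm}
\caption{SCBGD}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $x_0\in\R^n$, a block size $q$, a relaxation parameter $\delta>0$
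\For{$k=0,1,2,\dots$}
\State Draw a $q$-element set $\xi_k\subseteq\{1,\dots,n\}$ uniformly, independently of earlier draws
\State Set $p_k=I_{:,\xi_k}\nabla f_{:,\xi_k}(x_k)^Tf(x_k)$
\State Set $x_{k+1}=x_k-\eta_kp_k$, where $\eta_k=\delta\|p_k\|_2^2/\|\nabla f(x_k)p_k\|_2^2$; if $p_k=0$, set $x_{k+1}=x_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{asm}\label{asm}
The function $g$ is convex, and the following conditions hold.

i) The level set $\Omega=\{x:g(x)\le g(x_0)\}$ lies in a compact set $\mathcal D$. We put $Q=f^{-1}(0)$ and $R_0=\max\{\|x-z\|_2:x\in\Omega,\ z\in Q\}$.

ii) For every $q$-element set $\xi$, every $x\in\mathcal D$ and every $w\in\R^q$,
\begin{equation}\label{eq:lip}
\|I_{:,\xi}^T(\nabla g(x+I_{:,\xi}w)-\nabla g(x))\|_2\le L_{\max}\|w\|_2 .
\end{equation}
\end{asm}

This is \cite[Assumption 2.1]{Jiang} with two tacit conventions made explicit: $f$ is defined at the points occurring in \eqref{eq:lip}, and $\Omega\subseteq\mathcal D$. We call $\gamma\ge0$ a modulus of convexity of $g$ if
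\begin{equation}\label{eq:convex}
g(v)\ge g(u)+\nabla g(u)^T(v-u)+\tfrac\gamma2\|v-u\|_2^2\quad\text{for all }u,v .
\end{equation}
Thus $\gamma=0$ is always allowed, and $\gamma>0$ means strong convexity.

As in \cite{Jiang}, let $\smin$ and $\smax$ be the infimum and the supremum of the \emph{nonzero} singular values of $\nabla f(x)$ over $x\in\mathcal D$. We may assume $\smin>0$, since otherwise no $\delta$ is admissible, here or in \cite{Jiang}. That paper also uses $\smin$ for column blocks, without justification. For a rank-deficient matrix such as $(1,\varepsilon)$ this would be wrong. The next lemma serves only to close this gap. It can be skipped if $\nabla f$ is assumed to have full column rank.

\begin{lem}\label{lem}
If Assumption \ref{asm} holds and $\smin>0$, then $\nabla f$ has full column rank on $\Omega$.
\end{lem}
\begin{proof}
The ordered singular values of $\nabla f$ are continuous and avoid $(0,\smin)$ on the convex set $\Omega$, so the rank is constant there. The compact convex set $Q$ lies in the interior of $\Omega$. By the rank theorem (a $C^1$ map of constant rank is linear in suitable local $C^1$ coordinates; see \cite[Theorem 9.32]{Rudin}), every $v\in\ker\nabla f(z)$ with $z\in Q$ is the velocity at $z$ of a $C^1$ curve in $Q$.

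Let $z\in Q$ be farthest from $x_*$, and put $v=z-x_*$. Since $f$ vanishes on $[x_*,z]$, we have $v\in\ker\nabla f(z)$. Along the corresponding curve, the squared distance to $x_*$ is maximal at $z$ and has derivative $2\|v\|_2^2$ there. Hence $v=0$ and $Q=\{x_*\}$. All curves in $Q$ are therefore constant, so $\ker\nabla f(x_*)=\{0\}$.
\end{proof}

We state the rates in terms of
\[
\theta=\frac{\delta L_{\max}}{2\smin^2},\qquad
\alpha=\frac qn\cdot\frac{\delta(1-\theta)}{\smax^2}.
\]

\begin{thm}\label{thm}
Let Assumption \ref{asm} hold, and let $0<\delta<2\smin^2/L_{\max}$, that is, $0<\theta<1$. For $k\ge1$, the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{eq:sub}
\E[g(x_k)]\le\frac{R_0^2}{\alpha(k+1)}
=\frac{2(n/q)\,\smin^2\smax^2R_0^2}{(k+1)\,\delta\,(2\smin^2-\delta L_{\max})}.
\end{equation}
If $g$ is strongly convex with modulus $\gamma$, then $2\alpha\gamma\le1$ and
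\begin{equation}\label{eq:lin}
\E[g(x_k)]\le(1-2\alpha\gamma)^k\,g(x_0).
\end{equation}
\end{thm}

\begin{proof}
Write $\psi_k=\E[g(x_k)]$ and $e_k=x_k-x_*$. Suppose that $x_k\in\Omega$ and $p_k\neq0$. Full column rank gives $\delta/\smax^2\le\eta_k\le\delta/\smin^2$. By \eqref{eq:lip}, $\nabla g(x_k-tp_k)^Tp_k\ge(1-L_{\max}t)\|p_k\|_2^2$ for $t\ge0$. Integrating over $[0,\eta_k]$, we get
\[
g(x_k)-g(x_{k+1})\ge\eta_k\Bigl(1-\frac{L_{\max}\eta_k}{2}\Bigr)\|p_k\|_2^2
\ge\frac{\delta(1-\theta)}{\smax^2}\|p_k\|_2^2 .
\]
The resulting bound is trivial if $p_k=0$. By induction, all iterates lie in $\Omega$. Each index belongs to $\xi_k$ with probability $q/n$, independently of $x_k$, so
\begin{equation}\label{eq:descent}
\psi_{k+1}\le\psi_k-\alpha\,\E\|\nabla g(x_k)\|_2^2 .
\end{equation}

For $\lambda\ge0$, expand $\|\nabla g(x_k)-\lambda e_k\|_2^2\ge0$ and use \eqref{eq:convex} with $u=x_k$, $v=x_*$:
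\[
\|\nabla g(x_k)\|_2^2\ge2\lambda\nabla g(x_k)^Te_k-\lambda^2\|e_k\|_2^2
\ge2\lambda g(x_k)-\lambda(\lambda-\gamma)\|e_k\|_2^2 .
\]
Thus \eqref{eq:descent} gives
\begin{equation}\label{eq:rec}
\psi_{k+1}\le(1-2\alpha\lambda)\,\psi_k+\alpha\lambda(\lambda-\gamma)\,\E\|e_k\|_2^2 .
\end{equation}
For $\lambda=\gamma$ the last term vanishes. Then $1-2\alpha\gamma\ge\psi_1/\psi_0\ge0$, and \eqref{eq:lin} follows. For $\gamma=0$ and $\lambda=1/(\alpha(k+2))$, multiply \eqref{eq:rec} by $(k+1)(k+2)$ and use $\|e_k\|_2\le R_0$:
\[
(k+1)(k+2)\,\psi_{k+1}\le k(k+1)\,\psi_k+R_0^2/\alpha .
\]
Summing from $0$ to $k-1$ gives $k(k+1)\psi_k\le kR_0^2/\alpha$, which is \eqref{eq:sub}.
\end{proof}

We now compare this with \cite[Theorem 2.1]{Jiang}. For $\delta<2$ and $0<\theta<2$, that theorem asserts
\begin{equation}\label{eq:form}
\E[g(x_k)]\le\frac{R_0^2}{ak},\qquad
\E[g(x_k)]\le(1-2a\gamma)^kg(x_0),
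\end{equation}
with
\[
a=\alpha_0:=\frac{\delta(2-\theta)}{\tau\smax^2}.
\]
The second bound is claimed for $\gamma>0$, under a side condition equivalent to $2\alpha_0\gamma\le1$. The term $2-\theta$ arises because the first inequality of the proof in \cite{Jiang} uses $2\nabla f^Tf$ for the gradient of $\frac12\|f\|_2^2$. This can be repaired by deleting either the $2$ or the $\frac12$. Parts (a) and (b) below cover the two repairs, and part (c) covers the unrepaired statement. None of them needs the side condition.

\begin{cor}\label{cor:printed}
Let Assumption \ref{asm} hold.

(a) For all $n$ and $q$, the bounds \eqref{eq:form} hold for $0<\theta<1$ when $2-\theta$ is replaced by $1-\theta$ in $\alpha_0$.

(b) Suppose that $g$ is taken to be $\|f\|_2^2$, with $L_{\max}$ and $\gamma$ the constants of that function. If $N\ge4$, then the printed bounds hold on the whole printed range $0<\delta<\min\{2,4\smin^2/L_{\max}\}$. This includes all $n\ge5$ and $2\le q\le n-1$.

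(c) With $g=\frac12\|f\|_2^2$ and $0<\theta<2$, the printed bounds hold whenever
\begin{equation}\label{eq:range}
N(1-\theta)\ge2-\theta .
\end{equation}
\end{cor}
\begin{proof}
Theorem \ref{thm} implies \eqref{eq:form} for every $a\in(0,\alpha]$, and $\alpha=N\delta(1-\theta)/(\tau\smax^2)$. For (a), take $a=\alpha/N$. For (b), doubling $g$ doubles $L_{\max}$, $\theta$ and $\gamma$. In the normalization \eqref{eq:g}, the printed range therefore implies $\theta<1$, and the printed bounds become \eqref{eq:form} with $a=2\delta(2-2\theta)/(\tau\smax^2)=4\alpha/N$. For (c), condition \eqref{eq:range} gives $\theta<1$ and $\alpha_0\le\alpha$.
\end{proof}

Theorem \ref{thm} improves the constant $a$ in part (a) by the factor $N$. For $n=200$ and $q=10$, one of the settings tested in \cite{Jiang}, this factor exceeds $10^{15}$.

In \eqref{eq:form} we have followed the proof in \cite{Jiang} on two points of notation. That proof uses $R_0$ as a radius, although the definition of $R_0$ carries a square. It also estimates $\E[g(x_k)]$, although the statement displays $\E[\|g(x_k)\|_2^2]$. Since $g(x_k)^2\le g(x_0)g(x_k)$, all the linear bounds above remain true with $g^2$ in place of $g$, and the sublinear ones remain true with an extra factor $g(x_0)$. Some extra factor is necessary: replacing $f$ by $cf$ leaves the iterates unchanged, and multiplies $g^2$ by $c^4$ but $R_0^2/\alpha_0$ only by $c^2$.

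Inequality \eqref{eq:descent} also gives a corrected form of \cite[Corollary 2.2]{Jiang}, by the standard Polyak--\L ojasiewicz argument \cite{KNS}.

\begin{cor}\label{cor:PL}
In Assumption \ref{asm}, replace convexity by the conditions that, on $\Omega$, the matrix $\nabla f$ has full column rank and $\|\nabla g\|_2^2\ge2\mu g$ for some $\mu>0$. If $0<\theta<1$, then $\E[g(x_k)]\le(1-2\alpha\mu)^kg(x_0)$.
\end{cor}
\begin{proof}
The derivation of \eqref{eq:descent} used convexity only through Lemma \ref{lem}. Hence $0\le\psi_{k+1}\le(1-2\alpha\mu)\psi_k$ for all $k$.
\end{proof}

\section{Examples}\label{sec3}

In both examples the iterates can be computed exactly, and $n$ and $q$ are arbitrary. We take $\mathcal D=\Omega$.

\begin{exm}[The linear rate is attained]\label{ex1}
Let $f(x)=x$ and $\|x_0\|_2=1$. Then $\smin=\smax=L_{\max}=\gamma=R_0=1$ and $\theta=\delta/2$.
\end{exm}

A step multiplies the selected coordinates by $1-\delta$. For $0<\delta<2$ we therefore have
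\[
\E[g(x_k)]=\Bigl(1-\frac qn\,\delta(2-\delta)\Bigr)^kg(x_0)=(1-2\alpha\gamma)^kg(x_0),
\]
so \eqref{eq:lin} is an equality. For $n=1$ and $\delta=\frac14$, every hypothesis of \cite[Theorem 2.1]{Jiang} holds, and the printed contraction factor is $\frac1{16}$. The true factor is $\frac9{16}$ for $g$ and $\frac{81}{256}$ for $g^2$. The printed theorem is thus false under either reading of its left-hand side.

Now let $\tau\ge4$. The side condition reads $\delta(4-\delta)\le\tau$ and is satisfied. If $\theta<1$ violates \eqref{eq:range}, then $\alpha_0>\alpha$, and the printed linear bound fails at $k=1$. For $\theta=1$, use the larger, and still valid, constant $L_{\max}=2/\delta$. The printed factor is then $1-2\delta/\tau\ge0$, whereas the true factor tends to $1$ as $\delta\uparrow2$.

\begin{exm}[The threshold for $\delta$ is sharp]\label{ex2}
Let $f(x)=(h(x^{(1)}),x^{(2)},\dots,x^{(n)})^T$, where
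\[
h(t)=\begin{cases}t,&|t|\le1,\\ \operatorname{sign}(t)\sqrt{2|t|-1},&|t|>1.\end{cases}
\]
Fix $b\in(1,2)$, let $u$ be the first unit vector, and take $x_0=bu$ and $\delta=2b/(2b-1)<2$.
\end{exm}

The function $h$ is $C^1$, and $h^2/2$ is the Huber function. So $g$ is convex, has bounded level sets, and satisfies \eqref{eq:lip} with $L_{\max}=1$. On $\Omega$ we have $|x^{(1)}|\le b$. Hence $\smin^2=h'(b)^2=1/(2b-1)$ and $\theta=b$, which is inside the printed range.

At $x_k=\pm bu$ the gradient of $g$ is $\pm u$. If $1\notin\xi_k$, the iterate does not move. If $1\in\xi_k$, then $\eta_k=\delta/h'(b)^2=2b$ and $x_{k+1}=-x_k$. Thus $g(x_k)=b-\frac12$ for every $k$, and the method does not converge. Since $b$ can be arbitrarily close to $1$, the constant $2$ in the condition $\delta<2\smin^2/L_{\max}$ cannot be increased.

Combining the examples with Corollary \ref{cor:printed}(c) gives the following. Fix $n$ and $q$ with $\tau\ge4$, and fix $\theta\in(0,2)$. Then the assertion \eqref{eq:form} with $a=\alpha_0$ is valid for all admissible data if and only if \eqref{eq:range} holds.

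\section{Conclusion}\label{sec4}

Both convergence rates of the SCBGD method follow from the single recursion \eqref{eq:rec}. The argument proves the corrected theorem of \cite{Jiang} for every block size, with $n/q$ in place of $\binom nq$ and with no side condition in the strongly convex case. The examples show that the correction is necessary, and that the linear rate and the threshold for $\delta$ are sharp. We do not claim that the constant in the sublinear bound \eqref{eq:sub} is optimal.

\small
\begin{thebibliography}{99}

\bibitem{Hao} W. Hao, A gradient descent method for solving a system of nonlinear equations, Appl. Math. Lett. 112 (2021) 106739.

\bibitem{Bao25} W. Bao, Z. Guo, L. Xing, W. Li, On stochastic block methods for solving nonlinear equations, Numer. Algorithms (2025), doi:10.1007/s11075-025-02027-7.

\bibitem{Jiang} N. Jiang, W. Bao, L. Xing, W. Li, A stochastic column-block gradient descent method for solving nonlinear systems of equations, arXiv:2507.13855 (2025).

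\bibitem{Bao26} W. Bao, N. Jiang, L. Xing, W. Li, On a stochastic column-block Bregman method for nonlinear systems, arXiv:2605.07136 (2026).

\bibitem{Wright} S. J. Wright, Coordinate descent algorithms, Math. Program. 151 (2015) 3--34.

\bibitem{Nes12} Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, SIAM J. Optim. 22 (2012) 341--362.

\bibitem{Beck} A. Beck, L. Tetruashvili, On the convergence of block coordinate descent type methods, SIAM J. Optim. 23 (2013) 2037--2060.

\bibitem{RT} P. Richt\'arik, M. Tak\'a\v{c}, Parallel coordinate descent methods for big data optimization, Math. Program. 156 (2016) 433--484.

\bibitem{Nes13} Yu. Nesterov, Gradient methods for minimizing composite functions, Math. Program. 140 (2013) 125--161.

\bibitem{Jaggi} M. Jaggi, Revisiting Frank--Wolfe: projection-free sparse convex optimization, in: Proc. 30th International Conference on Machine Learning, 2013, 427--435.

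\bibitem{DO} J. Diakonikolas, L. Orecchia, Alternating randomized block coordinate descent, in: Proc. 35th International Conference on Machine Learning, 2018; arXiv:1805.09185.

\bibitem{Rudin} W. Rudin, Principles of Mathematical Analysis, 3rd ed., McGraw-Hill, New York, 1976.

\bibitem{KNS} H. Karimi, J. Nutini, M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition, arXiv:1608.04636 (2016).

\end{thebibliography}
\end{document}
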